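# A Cut Condition for Exact Synchronization of Networks of Impacting Systems with Convex Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give conditions under which a distributed sign coupling exactly synchronizes mechanical systems whose velocities jump at impacts. The agents have unit mass matrix, move in a common closed convex set with frictionless, dissipative contacts, and exchange forces over a connected undirected graph. For gains that dominate the other forces, we bound the total time spent out of synchrony in terms of a cut constant $\chi$ of the graph. When the agents share an impact law and the boundary is piecewise smooth, we deduce that a sufficiently large gain synchronizes every solution in finite time, for two classes of agents. The first has bounded forces and polyhedral constraints whose normals lie in an open half-space. The second consists of damped oscillators with bounded, possibly discontinuous, nonlinearities. Corners, grazing, accumulating impacts and non-unique solutions are allowed. For sign coupling alone, one flat wall and forces of root mean square at most $F$, the worst-case critical gain lies between $F/(3\chi)$ and $400F/\chi$ on every graph. Finally, no continuous static coupling that vanishes at synchrony can globally synchronize identical, partially elastic bouncing balls under all smooth common forces of a given amplitude.

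## I. Introduction

Switches and impacts are two basic sources of nonsmooth behaviour in engineered systems. For networks of switching agents, Coraggio, DeLellis, Hogan and di Bernardo [1] proposed adding a layer of sign coupling to the usual diffusive layer, and proved that it synchronizes two agents. The proof for $N$ agents was given in [2], where the gain is governed by the *minimum density* of the discontinuous layer. Heterogeneous agents were treated in [3]. These results require continuous states, so they do not cover impacts.

An impact cannot be dominated by a bounded coupling force. Two nearby agents generally hit a wall at different times, and in between their velocities differ by an amount that does not shrink with the initial error. This is the *peaking* phenomenon [4]. Impacts may also accumulate, and solutions can be non-unique even for smooth forces [5], [6].

Peaking is usually handled by changing the notion of error. Mirror images give global tracking in certain polyhedral billiards [7], and adapted distance functions give stability criteria for non-Zeno trajectories [4]. The closest result to ours is that of Baumann, Biemond, Leine and van de Wouw [8], who globally synchronize two identical systems with one degree of freedom and one constraint, allowing accumulating impacts. For larger networks, master stability functions give local tests around periodic orbits [9]. Sign feedback on position and velocity is Levant's twisting law [10], which was used in [11] to bring a single impacting mass to rest. We know of no global result on exact synchronization for impacting agents on a general graph.

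*Main contributions.* We study the coupling of [1], applied through forces only, for agents with convex constraints and frictionless, dissipative contacts. It requires no leader, no impact detection and no knowledge of the impact law.

- Theorem 1 bounds the time spent out of exact synchrony when the gain dominates the other forces. The agents may obey different impact laws.
- Theorems 2 and 3 give permanent synchronization in finite time, under a common impact law and a piecewise-smooth boundary. Theorem 2 is global and treats bounded forces in a class of polyhedra. Theorem 3 treats bounded solutions and yields a global result for damped oscillators.
- Theorem 4 shows that the dependence of the gain on the graph in Theorem 2 is optimal, up to a universal factor, on every graph.
- Theorem 5 shows that impacts alone make the discontinuous layer necessary. Identical bouncing balls under a smooth common force need, in the worst case, a gain inversely proportional to the minimum density, however strong the diffusive layer.

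Sections II and III set up the model and the tools. Section IV proves the sufficient conditions, Section V the necessary ones, and Section VI lists what remains open.

## II. Network model

Let $K\subset\mathbb R^n$ be closed and convex, with nonempty interior. Each of $N\ge2$ agents has position $q_i\in K$, velocity $v_i$ and unit mass matrix. The network is

$$
dq_i=v_i\,dt,\qquad dv_i=(f_i+u_i^{\rm c}+u_i^{\rm d})\,dt+dr_i, \tag{1}
$$

where the measure $dr_i$ is the reaction of the constraint, and

$$
\begin{aligned}
u_i^{\rm c}&=c\sum_{j:\{i,j\}\in\mathcal E}\big[(q_j-q_i)+(v_j-v_i)\big],\\
u_i^{\rm d}&=c_{\rm d}\sum_{j:\{i,j\}\in\mathcal E_{\rm d}}\big[2\,\mathrm{sign}(q_j-q_i)+\mathrm{sign}(v_j-v_i)\big].
\end{aligned}\tag{2}
$$

The sign acts componentwise. The sets $\mathcal E$ and $\mathcal E_{\rm d}$ are the edges of undirected graphs $\mathcal G$ and $\mathcal G_{\rm d}$. The graph $\mathcal G$ is arbitrary, with Laplacian $L$, and $\mathcal G_{\rm d}$ is connected. Unless stated otherwise, $c\ge0$ and $c_{\rm d}>0$. Thus (2) is the multiplex law of [1] with

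$$
\Gamma=\begin{bmatrix}0&0\\ I&I\end{bmatrix},\qquad \Gamma_{\rm d}=\begin{bmatrix}0&0\\ 2I&I\end{bmatrix}.
$$

The forces $f_i(q_i,v_i;t)$ may be discontinuous and may differ between agents. Along a solution we regard them as locally bounded measurable functions of time, which covers any Filippov selection.

**Definition 1 (Solution).** A *solution* consists of right-continuous velocities $v_i$ of locally bounded variation on $[0,\infty)$ and continuous positions $q_i(t)\in K$ that satisfy (1) on $(0,\infty)$, with the following properties.

1. Each $\mathrm{sign}(0)$ is a measurable selection from $[-1,1]$, with opposite values at the two ends of an edge.
2. Contacts are frictionless: $dr_i=\nu_i|dr_i|$, where $|dr_i|$-almost everywhere $\nu_i(t)$ is a unit inward normal, that is,
$$
\nu_i(t)\cdot(z-q_i(t))\ge0\qquad\text{for all }z\in K. \tag{3}
$$
3. Impacts are dissipative: $|v_i(t)|\le|v_i(t^-)|$.

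This includes Newton's law with any restitution coefficient in $[0,1]$, lasting contact, and accumulation of impacts from either side. Existence for a prescribed impact law is a separate subject [5], [6], which we do not treat. Our sufficient conditions apply to every solution.

**Definition 2 (Finite-time synchronization).** A solution *synchronizes in finite time* if $q_i(t)=q_j(t)$ and $v_i(t)=v_j(t)$ for all $i,j$ and all sufficiently large $t$. The network is *globally finite-time synchronizable* if every solution does so.

*Notation.* We write $|\cdot|$ and $|\cdot|_1$ for the Euclidean norm and the 1-norm on $\mathbb R^n$. For stacks $x=(x_1,\dots,x_N)$, let
$$
\langle x,y\rangle\triangleq\frac1N\sum_i x_i\cdot y_i,\quad \|x\|^2\triangleq\langle x,x\rangle,\quad \bar x\triangleq\frac1N\sum_i x_i,\quad \tilde x_i\triangleq x_i-\bar x .
$$
Thus $\|x\|$ is a root mean square, and $\|x\|^2=|\bar x|^2+\|\tilde x\|^2$. We also set
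$$
J(x)\triangleq\frac1N\sum_{\{i,j\}\in\mathcal E_{\rm d}}|x_i-x_j|_1,\qquad e\triangleq\big(\|\tilde v\|^2+4c_{\rm d}J(q)\big)^{1/2}.
$$
The *synchronization error* $e$ vanishes exactly when all states agree. Finally, $g\triangleq f+u^{\rm c}$; $\mathrm{Var}(s,t)$ is the total variation of $\bar v$ on the open interval $(s,t)$; and $\mu_{\rm L}$ is Lebesgue measure.

## III. Mathematical preliminaries

**Definition 3 (Cut constants).** For a set $S$ of nodes, let $\partial S$ be the set of edges of $\mathcal G_{\rm d}$ that leave $S$. With minima over nonempty proper subsets, define
$$
\chi\triangleq\min_S\frac{|\partial S|}{\sqrt{|S|(N-|S|)}},\qquad \delta\triangleq\frac N2\min_S\frac{|\partial S|}{|S|(N-|S|)}.
$$

The number $\delta$ is the minimum density of [2]. Since $N/2\le|S|(N-|S|)\le N^2/4$, we have $\chi\le\delta\le\chi\sqrt{N/2}$. For even $N$, both constants equal $2/N$ on a path and $4/N$ on a ring.

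The next two assumptions are used only where they are named.

**Assumption 1 (Common impact law).** Along every solution, $e(t^-)=0$ implies $e(t)=0$.

This holds whenever the outgoing velocity is the same function of position and incoming velocity for all agents. That function need not be continuous.

**Assumption 2 (Piecewise-smooth boundary).** The set $K$ is defined by finitely many inequalities $h_k\ge0$, where $h_k$ is concave and $C^1$, and $\nabla h_k\neq0$ on the face $K\cap\{h_k=0\}$. There are $\kappa\ge0$ and $\beta\in(0,1]$ such that:

- each $n_k\triangleq\nabla h_k/|\nabla h_k|$ is $\kappa$-Lipschitz on its face;
- for each $z\in\partial K$, some unit vector $\xi$ satisfies $\xi\cdot n_k(z)\ge\beta$ for all faces through $z$.

Under this assumption, every inward normal at $z$ is a nonnegative combination of the vectors $n_k(z)$ of the faces through $z$. Every polyhedron with nonempty interior satisfies it with $\kappa=0$.

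**Lemma 1.** *Every stack satisfies $J(x)\ge\chi\|\tilde x\|$. Along a solution, for almost every $t$,*
$$
\bar u^{\rm d}=0,\qquad \langle q,u^{\rm d}\rangle\le-c_{\rm d}J(q),\qquad \langle v,u^{\rm d}\rangle=-2c_{\rm d}\frac{d}{dt}J(q)-c_{\rm d}J(v). \tag{4}
$$

*Proof.* The first claim follows from the classical coarea argument. For $n=1$, let $S_a=\{i:x_i>a\}$. Then $\tilde x=\int\tilde 1_{S_a}\,da$, and
$$
\|\tilde 1_S\|=\frac{\sqrt{|S|(N-|S|)}}{N}\le\frac{|\partial S|}{N\chi},\qquad \int|\partial S_a|\,da=NJ(x).
$$
For general $n$, add these inequalities over the components.

Let $s_{ij}$ and $s'_{ij}$ be the selections of $\mathrm{sign}(q_i-q_j)$ and $\mathrm{sign}(v_i-v_j)$. For every $x$,
$$
\langle x,u^{\rm d}\rangle=-\frac{c_{\rm d}}N\sum_{\{i,j\}\in\mathcal E_{\rm d}}(2s_{ij}+s'_{ij})\cdot(x_i-x_j).
$$
This gives the first two statements in (4). The derivative of a Lipschitz function vanishes almost everywhere on its zero set. Hence $s_{ij}\cdot(v_i-v_j)=\frac d{dt}|q_i-q_j|_1$ almost everywhere, which gives the third. ∎

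For a right-continuous function $y$ of bounded variation, put $y^\circ(t)\triangleq\frac12[y(t)+y(t^-)]$. We use the chain rule $d(\frac12|y|^2)=y^\circ\cdot dy$ [12]. Inequalities between differentials are inequalities between measures.

**Lemma 2.** *We have $\nu_i\cdot v_i^\circ\le0$, $|dr_i|$-almost everywhere.*

*Proof.* At an atom of $dr_i$, the jump of $v_i$ is a positive multiple of $\nu_i$. Its product with $v_i^\circ$ is $\frac12(|v_i(t)|^2-|v_i(t^-)|^2)\le0$.

At any other time, $v_i$ is continuous, so $q_i$ is differentiable. By (3), the function $s\mapsto\nu_i(t)\cdot q_i(s)$ has a minimum at $s=t$. Hence $\nu_i(t)\cdot v_i(t)=0$. ∎

Let $m\triangleq\frac1N\sum_i|dr_i|$ be the mean size of the reactions. Averaging (1) gives
$$
d\bar v=\bar g\,dt+d\bar r,\qquad \mathrm{Var}(s,t)\le\int_s^t\|g\|+m((s,t]). \tag{5}
$$

## IV. Convergence analysis

Because of peaking, we do not try to make the error decrease. We first bound the measure of the set of times at which it is nonzero. Applied to long intervals, this bound shows that synchrony is reached. Applied to arbitrarily short ones, it shows that synchrony cannot be lost.

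Throughout this section,
$$
\lambda\triangleq c_{\rm d}\chi/100 .
$$
The numerical constants have not been optimized.

### A. Time spent out of synchrony

**Theorem 1.** *Consider a solution of (1) and assume that $\|g\|\le\lambda$ almost everywhere on $(t_0,t_1)$. Then*
$$
\mu_{\rm L}\{t\in(t_0,t_1):e(t)>0\}\le\frac{e(t_0)+\mathrm{Var}(t_0,t_1)}{\lambda}. \tag{6}
$$

The proof uses the position $q_i+(T-t)v_i$ that free flight would reach at a later time $T$. An impact cannot increase its distance from any point of $K$. This is a version of the dispersive identity for hard spheres used by Illner [13]. We choose $T$ by the argument of F. Riesz's rising sun lemma.

*Proof.* Call $T\in(t_0,t_1]$ *quiet* if
$$
\lambda(T-t_0)\ge e(t_0)\quad\text{and}\quad \mathrm{Var}(t,T)\le\lambda(T-t)\ \text{ for all }t\in[t_0,T). \tag{7}
$$
We show that $e(T^-)=0$ at every quiet time, and then estimate how many times are quiet.

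*Step 1: a functional that contacts cannot increase.* Fix a quiet $T$. For $t\in[t_0,T)$, put $\sigma=T-t$ and
$$
y_i\triangleq\big(q_i-\bar q(T)\big)+5\big(q_i-\bar q\big)+\sigma v_i .
$$
Then
$$
dy_i=5\tilde v_i\,dt+\sigma\,dv_i,\qquad \tilde y=6\tilde q+\sigma\tilde v,\qquad \bar y=\int_t^T[\bar v(t)-\bar v(s)]\,ds .
$$
By (7), $|\bar y|\le\lambda\sigma^2$.

By convexity, $\bar q(T)$ and $\bar q(t)$ belong to $K$. So (3) and Lemma 2 give $y_i^\circ\cdot dr_i\le0$. For $\Phi\triangleq\frac12\|y\|^2+2c_{\rm d}\sigma^2J(q)$, the chain rule and (4) yield
$$
d\Phi\le\big[5\langle\tilde y,\tilde v\rangle+\sigma\langle y,g\rangle-10c_{\rm d}\sigma J(q)-c_{\rm d}\sigma^2J(v)\big]dt. \tag{8}
$$

*Step 2: a barrier.* Define
$$
Y=\frac y{\sigma^2},\qquad P=\frac{2c_{\rm d}J(q)}{\sigma^2},\qquad Q=\frac{c_{\rm d}J(v)}{\sigma},\qquad \Psi=\frac{\Phi}{\sigma^4}=\frac12\|Y\|^2+P .
$$
Since $\sigma\,d\Psi=\sigma^{-3}d\Phi+4\Psi\,dt$, inequality (8) becomes
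$$
\sigma\,d\Psi\le\Delta\,dt,\qquad \Delta\triangleq2\|Y\|^2+5\langle\tilde Y,\tilde v/\sigma\rangle+\langle Y,g\rangle-P-Q. \tag{9}
$$
Lemma 1 and Step 1 give
$$
\frac{\|\tilde q\|}{\sigma^2}\le\frac{P}{200\lambda},\quad \frac{\|\tilde v\|}{\sigma}\le\frac{Q}{100\lambda},\quad \|\tilde Y\|\le\frac{3P+Q}{100\lambda},\quad |\bar Y|\le\lambda .
$$
Where $\Psi\le18\lambda^2$, we have $\|\tilde Y\|\le\|Y\|\le6\lambda$. Almost everywhere on this set,
$$
\begin{aligned}
\Delta+\frac\Psi2&\le\frac94\lambda^2+\frac94\cdot\frac6{100}(3P+Q)+\frac{30}{100}Q+6\lambda^2-\frac P2-Q\\
&\le\frac{33}4\lambda^2 .
\end{aligned}
$$
In particular, $\Delta<0$ almost everywhere on $\{17\lambda^2\le\Psi\le18\lambda^2\}$.

At $t=t_0$, the first condition in (7) gives $\|\tilde v\|/\sigma\le\lambda$ and $P\le\lambda^2/2$. Thus $\|\tilde Y\|\le2\lambda$ and $\Psi(t_0)\le3\lambda^2$.

Suppose that $\Psi(t')>17\lambda^2$ for some $t'<T$. Let $s$ be the supremum of the earlier times at which $\Psi\le17\lambda^2$. Since $\Delta/\sigma$ is locally bounded on $[t_0,T)$, (9) gives $\Psi(s)\le17\lambda^2$, and $17\lambda^2<\Psi\le18\lambda^2$ just after $s$. There $\Delta<0$, which contradicts (9).

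Hence $\Psi\le17\lambda^2$ on $[t_0,T)$. It follows that $\tilde q=O(\sigma^2)$ and $\sigma\tilde v=\tilde y-6\tilde q=O(\sigma^2)$. Therefore $e(T^-)=0$.

*Step 3: the measure of the quiet times.* Let $G(t)\triangleq\lambda(t-t_0)-\mathrm{Var}(t_0,t)$. This function is left-continuous, $G(t_0)=0$, and
$$
G(t')-G(t)\le\lambda(t'-t)\qquad\text{for }t<t'. \tag{10}
$$
If $G(t_1)\le e(t_0)$, then (6) is trivial. Otherwise, for $a\in(e(t_0),G(t_1)]$, let $T_a=\inf\{t:G(t)\ge a\}$.

By (10) and left-continuity, $G(T_a)=a$. Hence $\lambda(T_a-t_0)\ge a>e(t_0)$. For $t<T_a$, the inequality $G(t)<G(T_a)$ gives $\mathrm{Var}(t,T_a)\le\lambda(T_a-t)$. So $T_a$ is quiet.

On the set of all $T_a$, the function $G$ is increasing, and hence $\lambda$-Lipschitz by (10). Its image is $(e(t_0),G(t_1)]$. The set therefore has outer measure at least $[G(t_1)-e(t_0)]/\lambda$. Since $e(T)=e(T^-)$ outside a countable set, (6) follows. ∎

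### B. Permanent synchronization

Assumption 1 prevents synchronized agents from splitting at one impact. We must also exclude splitting through a sequence of impacts that accumulates from the right, which is the mechanism of non-uniqueness in [5], [6].

**Lemma 3.** *Let Assumptions 1 and 2 hold. Consider a solution with $\|g\|\le F$ and $\|v\|\le V$ on $[t_1,\infty)$, where the velocity bound is not needed if $\kappa=0$. If $e(t_1)=0$ and*
$$
\lambda>W_1\triangleq\frac4\beta\Big(F+\frac{\kappa V^2}{\beta}\Big),
$$
*then $e(t)=0$ for all $t\ge t_1$.*

*Proof.* Suppose that $e(t_2)>0$ for some $t_2>t_1$, and let $t_0=\sup\{t\in[t_1,t_2]:e(t)=0\}$. Either $e(t_0)=0$ or $e(t_0^-)=0$, so $e(t_0)=0$ by Assumption 1. Thus $t_0<t_2$ and $e>0$ on $(t_0,t_2]$. Theorem 1 gives
$$
\mathrm{Var}(t_0,t_0+\tau)\ge\lambda\tau\qquad\text{for }0<\tau\le t_2-t_0. \tag{11}
$$
We show that this fails for small $\tau$.

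Let $(q_0,v_0)$ be the common state at $t_0$, and let $I=(t_0,t_0+\tau]$. Choose $\beta'\in(0,\beta)$ and $\gamma>\kappa V^2/\beta'$ such that $4(F+\gamma)/\beta'<\lambda$. Let $\xi$ be the vector of Assumption 2 at $q_0$, or any unit vector if $q_0$ is interior.

By right-continuity, $q_i(t)=q_0+(t-t_0)v_0+o(t-t_0)$. For small $\tau$, the only faces that can be touched during $I$ are therefore those with $h_k(q_0)=0$ and $n_k(q_0)\cdot v_0=0$. At a contact with such a face,
$$
\xi\cdot n_k(q_i(t))\ge\beta',\qquad |v_0\cdot n_k(q_i(t))|\le\kappa|v_0|\,|q_i(t)-q_0|\le\gamma\beta'\tau .
$$
The unit vector $\nu_i$ is a nonnegative combination of these normals, with coefficients whose sum is at least one. Hence
$$
\xi\cdot\nu_i\ge\beta',\qquad |v_0\cdot\nu_i|\le\gamma\tau\,\xi\cdot\nu_i. \tag{12}
$$

Put $Z=\int_I\xi\cdot d\bar r$ and $X=\sup_I\|v-v_0\|$. By (5), $Z\le X+F\tau$. Lemmas 1 and 2 give the energy balance
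$$
d\Big[\frac12\|v-v_0\|^2+2c_{\rm d}J(q)\Big]\le\langle v-v_0,g\rangle\,dt-v_0\cdot d\bar r .
$$
The bracket vanishes at $t_0$. Using (12), we obtain
$$
\frac12X^2\le F\tau X+\gamma\tau(X+F\tau).
$$
This implies $X\le(2F+3\gamma)\tau$, and so $Z\le3(F+\gamma)\tau$. By (5) and (12),
$$
\mathrm{Var}(t_0,t_0+\tau)\le F\tau+\frac Z{\beta'}\le\frac{4(F+\gamma)}{\beta'}\,\tau<\lambda\tau,
$$
which contradicts (11). ∎

The first global result requires neither damping nor bounded trajectories.

**Theorem 2.** *Consider (1) with $c=0$, and assume that*

- *Assumption 1 holds;*
- *$K$ is a polyhedron, and one unit vector $\xi$ satisfies $\xi\cdot n_k\ge\beta>0$ for all its faces;*
- *$\|f\|\le F$ along every solution, as is the case if $|f_i|\le F$ for all $i$.*

*Then the network is globally finite-time synchronizable if*
$$
c_{\rm d}>c_{\rm d}^*\triangleq\frac{400F}{\beta\chi}. \tag{13}
$$
*More precisely, $e(t)=0$ for all*
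$$
t\ge t^*\triangleq\frac{1200}{\beta c_{\rm d}\chi}\sqrt{\|v(0)\|^2+4c_{\rm d}J(q(0))}.
$$

*Proof.* Let $E=(\|v\|^2+4c_{\rm d}J(q))^{1/2}$. Lemmas 1 and 2 give $d(E^2/2)\le FE\,dt$, and hence $E(t)\le E(0)+Ft$.

Every unit inward normal satisfies $\xi\cdot\nu\ge\beta$. Since $|\bar v|\le E$, (5) gives
$$
\beta\,m((0,t])\le\xi\cdot[\bar v(t)-\bar v(0)]+Ft\le2E(0)+2Ft .
$$
Now $e(0)\le E(0)$, and (13) means that $\lambda>4F/\beta$. Therefore
$$
e(0)+\mathrm{Var}(0,t)\le\frac{3E(0)+3Ft}{\beta}\le\frac{3E(0)}\beta+\frac34\lambda t .
$$
For $t>t^*$, the right-hand side is less than $\lambda t$. By Theorem 1, $e$ vanishes somewhere in $(0,t)$. By Lemma 3 with $\kappa=0$, it remains zero afterwards. Right-continuity gives $e(t^*)=0$. ∎

Between facing walls, or along curved ones, the reactions grow with the speed. The threshold then involves a velocity bound. We place the origin so that $K$ contains the closed ball of radius $\rho>0$ around it.

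**Theorem 3.** *Consider a solution of (1) such that $\|q\|\le D$, $\|v\|\le V$ and $\|g\|\le F$ for all large $t$. Let $W_2\triangleq F+(V^2+FD)/\rho$.*

1. *Without further assumptions on $K$ or on the impact laws,*
$$
\limsup_{t\to\infty}\frac1t\,\mu_{\rm L}\{s\in(0,t):e(s)>0\}\le\frac{100\,W_2}{c_{\rm d}\chi}.
$$
2. *Under Assumptions 1 and 2, the solution synchronizes in finite time if*
$$
c_{\rm d}>c_{\rm d}^*\triangleq\frac{100}{\chi}\max\{W_1,W_2\}.
$$

*Proof.* Taking $z=-\rho\nu_i$ in (3) gives $\nu_i\cdot q_i\le-\rho$. Suppose that the bounds hold from $t_0$ onwards. By (4),
$$
d\langle q,v\rangle\le(V^2+FD)\,dt-\rho\,dm .
$$
Integrating and using (5), we get $\mathrm{Var}(t_0,t)\le W_2(t-t_0)+2DV/\rho$.

If $\lambda<F$, the first statement is trivial. Otherwise it follows from Theorem 1. When $\lambda>W_2$, it shows that $e$ vanishes at some time after $t_0$. Lemma 3 then gives the second statement. ∎

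For damped oscillators, the bounds on positions and velocities hold uniformly in the network and the gains.

**Corollary 1.** *Consider (1) and assume that*

- *Assumptions 1 and 2 hold;*
- *$f_i=-Aq_i-Bv_i+\varphi_i(q_i,v_i;t)$, with $A=A^{\rm T}>0$, $B+B^{\rm T}>0$ and $|\varphi_i|\le M$.*

*There is a constant $C$, depending only on $K,A,B,M$, such that the network is globally finite-time synchronizable if*
$$
c_{\rm d}>\frac{C\,\big(1+c\,\lambda_{\max}(L)\big)}{\chi}.
$$

*Proof.* Moving the origin into the interior of $K$ only changes $M$. Let $\ell(q)=\langle q,(L\otimes I)q\rangle$ and
$$
H=\frac12\|v\|^2+\frac12\langle q,Aq\rangle+\epsilon\langle q,v\rangle+2c_{\rm d}J(q)+\frac{1+\epsilon}2\,c\,\ell(q).
$$
By (3) and Lemma 2, $(v_i^\circ+\epsilon q_i)\cdot dr_i\le0$. Together with (4), this gives
$$
\begin{aligned}
dH\le\big[&-\langle v,Bv\rangle+\epsilon\|v\|^2-\epsilon\langle q,Aq\rangle-\epsilon\langle q,Bv\rangle\\
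&+M\|v+\epsilon q\|-\epsilon c_{\rm d}J(q)-\epsilon c\,\ell(q)\big]dt .
\end{aligned}
$$
Fix $\epsilon>0$ so small that the first four terms on the right form a negative definite quadratic form, and the first three terms of $H$ a positive definite one. Then $dH\le(C_1-\alpha H)\,dt$, with $\alpha,C_1>0$ depending only on $A,B,M$.

Hence every solution eventually satisfies $\|q\|,\|v\|\le D$, with $D$ depending only on the same data. From then on,
$$
\|g\|\le\big(\|A\|+\|B\|+2c\,\lambda_{\max}(L)\big)D+M,
$$
and Theorem 3 applies. ∎

### Examples

*Balls on a vibrating table.* Let $q_i\ge0$ be the height of ball $i$ above a table at height $w(t)$, under gravity $g_0$. Then $f_i=-g_0-\ddot w$. Theorem 2 applies with $\beta=1$ and $F=g_0+\sup|\ddot w|$. On a path with $N$ even, any gain $c_{\rm d}>200NF$ suffices, for every common restitution coefficient in $[0,1]$. The common motion may be chaotic or chattering.

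*Columns of beads.* Let each agent be a column of $n$ equal beads above that table, so that $K=\{0\le z_1\le\dots\le z_n\}$. Taking $\xi$ parallel to $(1,2,\dots,n)$ shows that $\beta=(2n^3)^{-1/2}$ is admissible. Theorem 2 covers multiple collisions and inelastic collapse, with any common dissipative rule for resolving them.

*Bistable oscillators with stops.* The bistable agents of [1] have $f_i=-q_i-v_i+\mathrm{sign}(q_i)$. Corollary 1 still applies after adding one or two rigid stops with a common impact law, a bounded forcing and a bounded dry friction force.

## V. Necessity of the discontinuous layer

### A. Optimality of the cut constant

**Theorem 4.** *Let $K$ be a half-plane and $c=0$. For every $\mathcal G_{\rm d}$ and every $c_{\rm d}<F/(3\chi)$, there are constant forces with $\|f\|=F$ for which no solution synchronizes, even asymptotically.*

*Proof.* Let $S$ attain $\chi$. Take forces parallel to the wall, with components $F\tilde 1_S/\|\tilde 1_S\|$. Their mean is zero, and the reactions have no component along the wall. The component of $\sum_{i\in S}\tilde v_i$ along the wall therefore grows at a rate of at least
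$$
F\sqrt{|S|(N-|S|)}-3c_{\rm d}|\partial S|>0 .\qquad∎
$$

For a flat wall and a common impact law, the critical gain over all forces with $\|f\|\le F$ thus lies in $[F/(3\chi),\,400F/\chi]$, on every connected graph.

### B. Identical agents with smooth forces

The preceding obstruction comes from unequal forces. We now give every agent the same smooth force, depending only on time. The vector field between impacts is then globally Lipschitz, and so QUAD in the sense of [1]. Without the wall, a connected diffusive layer alone would synchronize the network asymptotically for every $c>0$.

**Theorem 5.** *Let $K=[0,\infty)$, with the impact law $v_i(t)=-\eta\,v_i(t^-)$, where $0<\eta<1$. There are a trigonometric polynomial $p$ with $\max|p|=1$ and a number $\varepsilon>0$, both depending only on $\eta$, with the following property. For any two layers, any $F>0$, any $c\ge0$ and*
$$
0\le c_{\rm d}<\frac{\varepsilon F}{\delta},
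$$
*the network with $f_i=Fp(\omega t)$ has, for all sufficiently large $\omega$, a solution such that $\limsup_{t\to\infty}|q_i-q_j|>0$ for some $i,j$.*

*If $c_{\rm d}=0$, this occurs for an open set of initial states, and $u^{\rm c}$ may be replaced by any continuous function of the states that vanishes when they agree.*

*Proof.* *Step 1: a robust subharmonic motion.* Subharmonic bouncing motions are classical [14], and we construct one explicitly. Take an integer $k\ge\max\{3,1/\eta\}$, and set
$$
a=\pi k\,\frac{1-\eta}{1+\eta},\qquad p_0(t)=-1+\cos t+a\sin t,
$$
$$
x_*(t)=\tfrac12t(2\pi k-t)+1-\cos t-a\sin t\qquad(0\le t\le2\pi k).
$$
Then $\ddot x_*=p_0$, and $x_*$ vanishes at both ends of the interval. Moreover,
$$
\dot x_*(0)=\pi k-a=-\eta\,\dot x_*(2\pi k)>\pi .
$$
For interior $t$, let $s=\min\{t,2\pi k-t,1\}$. Then $x_*(t)\ge s(\pi k-\frac12)-as>0$. So $x_*$ extends to a $2\pi k$-periodic bouncing motion.

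Perturb the take-off time by $\tau$ and the take-off speed by $w$. Since $p_0(0)=0$, the height changes to first order by $-\dot x_*(0)\tau+tw$. The map from one take-off to the next therefore has Jacobian
$$
\begin{bmatrix}-\eta&1+\eta\\0&-\eta\end{bmatrix}
$$
in the variables $(\tau,w)$. Its spectral radius is $\eta<1$, so the map is a contraction on a small ball in a suitable norm.

Both ends of the flight are transversal, and the height is positive in between. An additional measurable force of size at most $\varepsilon_0$ thus changes the next take-off data by $O(\varepsilon_0)$. For small $\varepsilon_0$, the ball remains invariant.

We may therefore fix $\varepsilon_0>0$ so that the following holds under any such additional force. A motion that starts close enough to the state of $x_*(\cdot+2\pi j)$, with $j=1$ or $2$, stays within height $1$ of that translate. Its speed is uniformly bounded, and its impacts are transversal and do not accumulate. Whenever the first translate is at the wall, the second has height $2\pi^2(k-1)>2$. Hence motions that follow different translates do not converge to each other.

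Put $P_0=\max|p_0|$, $p=p_0/P_0$ and $\varepsilon=\varepsilon_0/(12P_0)$. Rescale by $q(t)=Fx(\omega t)/(P_0\omega^2)$. Under the force $Fp(\omega t)$, the two motions then tolerate additional forces of size $12\varepsilon F$, and their states are $O(1/\omega)$.

*Step 2: $c_{\rm d}=0$.* Start one agent near the first translate and all others near the second. Truncate the coupling forces at size $12\varepsilon F$, and solve from impact to impact. By Step 1, the agents do not synchronize, and all states are $O(1/\omega)$. The coupling is continuous and vanishes at the zero state, so for large $\omega$ the truncation is never active.

*Step 3: $c_{\rm d}>0$.* Let $S$ attain $\delta$. Write $N_1=|S|$, $N_2=N-N_1$ and $b=|\partial S|$. We seek a solution in which all agents in $S$ have height $X_1(t)$ and all others have height $X_2(t)$. Let $d_1,d_2$ be the averages of $u^{\rm c}$ over the two groups in this configuration. Between impacts, consider
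$$
\ddot X_1=Fp(\omega t)+d_1+\frac{c_{\rm d}b}{N_1}\theta,\qquad \ddot X_2=Fp(\omega t)+d_2-\frac{c_{\rm d}b}{N_2}\theta, \tag{14}
$$
where $\theta\in2\,\mathrm{sign}(X_2-X_1)+\mathrm{sign}(\dot X_2-\dot X_1)$.

Since $|\theta|\le3$ and $b/N_1,\,b/N_2\le2\delta$, the last terms in (14) have size less than $6\varepsilon F$. Truncate $d_1,d_2$ at $6\varepsilon F$, and take a Filippov solution that starts on the two translates. By Step 1, it extends to all times and does not synchronize. Also $u^{\rm c}=O(1/\omega)$, so the truncation is inactive for large $\omega$.

It remains to show that the edges inside each group can hold it together. Inside $S$, positions and velocities agree, so an edge may carry any force $c_{\rm d}\theta_{ij}$ with $\theta_{ij}=-\theta_{ji}\in[-3,3]$. Let $b_i$ be the number of edges of $\partial S$ at node $i$. We need
$$
\sum_{j\in S:\{i,j\}\in\mathcal E_{\rm d}}\theta_{ij}=\zeta_i\triangleq\theta\Big(\frac b{N_1}-b_i\Big)+\frac{d_1-u_i^{\rm c}}{c_{\rm d}},\qquad i\in S. \tag{15}
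$$
The $\zeta_i$ sum to zero. By Gale's theorem [15], such a flow exists if and only if $|\sum_{i\in R}\zeta_i|\le3b'(R)$ for every nonempty $R\subsetneq S$, where $b'(R)$ counts the edges between $R$ and $S\setminus R$.

Because $S$ attains $\delta$,
$$
b'(R)+\sum_{i\in R}b_i=|\partial R|\ge\frac{b\,|R|(N-|R|)}{N_1N_2}>\frac{b|R|}{N_1}.
$$
Applying this also to $S\setminus R$ gives
$$
\Big|\frac{b|R|}{N_1}-\sum_{i\in R}b_i\Big|<b'(R).
$$
These finitely many inequalities are strict, and the last term in (15) is $O(1/\omega)$. Gale's condition therefore holds at all times when $\omega$ is large. Choosing the flow of least Euclidean norm makes it measurable in time. The same argument applies to the other group, so the solution of (14) gives a solution of (1). ∎

With sign coupling alone, the critical gain for identical bouncing balls, over all smooth common forces bounded by $F$, thus lies in $[\varepsilon F/\delta,\,400F/\chi]$. On paths, rings and nearest-neighbour rings of fixed range, both ends have order $NF$. No diffusive layer can bring the required gain below $\varepsilon F/\delta$.

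## VI. Conclusion

The discontinuous coupling introduced in [1] also synchronizes agents with impacts. For convex constraints and frictionless, dissipative contacts, estimate (6) controls the time spent out of synchrony. With a common impact law and a piecewise-smooth boundary, it gives exact and permanent synchronization for the classes of Section IV, with no dwell-time or uniqueness assumption. Some condition on the shape of the constraint is needed for global results, since two agents on opposite sides of an obstacle can be held against it forever.

The constant $\chi$ gives the correct order of the gain on every graph when forces are bounded in root mean square. For identical agents with uniformly bounded forces, our bounds differ by a factor of order $\delta/\chi$, which is of order $\sqrt N$ on the complete graph. We have not closed this gap. Configuration-dependent mass matrices and Coulomb friction at the contacts also remain outside the analysis.
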